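# Auditing Formal Fairness Without the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal methods can prove that a classifier ignores protected features, but they need the classifier. The people it affects see only decisions and explanations, and explanations can be forged. This paper determines how many explained decisions it takes to expose the forgery. From a random sample of binary decisions, an auditor must tell whether the attached sufficient reasons are all valid for one model that ignores the protected features, or whether every such model invalidates an $\varepsilon$ fraction of them. For any finite feature space and any set of permitted reasons, the optimal sample size at constant confidence is $\Theta(\sqrt\nu/\varepsilon)$. Here $\nu$, assumed to be at least 2, is a combinatorial parameter of the permitted reasons. If the features are Boolean and unconstrained, and both approvals and refusals have reasons of at most $k$ literals, then $\nu\le\binom{2k}{k}$ however many features there are. In this case we find the exact leading constant for audits that never accuse an honest provider. We also determine the growth rate of $\nu$ for multi-valued features and, for small $\varepsilon$ and up to a factor $\log\nu$, the cost of tolerating errors. Independence from the number of features is lost if approvals go unexplained, or if a reason may fail on a $2^{-k-1}$ fraction of the points it covers.

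## 1 Introduction

Decisions about loans, jobs and benefits are increasingly taken by machine learning (ML) models, and explanations are often proposed as a safeguard against discrimination. Ignatiev, Cooper, Siala, Hebrard and Marques-Silva [12] gave this proposal a logical basis. They formalized *fairness through unawareness* (FTU), and proved that a model satisfies it exactly when none of its prime-implicant explanations mentions a protected feature. Their tests for models need a logical encoding of the model. Their test for datasets needs no model, but it detects bias only when two examples agree on every unprotected feature. As they observe, an account number is enough to defeat it.

It is natural to ask whether the explanations themselves can replace the missing model. Earlier work is discouraging. An unfair model can be given fair-looking explanations [1]. Le Merrer and Trédan [14] showed that a remote provider can always forge a single explanation. They proposed catching it through contradictory answers, but the pairs they search for must again agree on all unprotected features. The faithfulness estimators of Dasgupta, Frost and Moshkovitz [8] have a sample bound proportional to the number of distinct explanations. With $d$ features and $k$ literals per explanation, this number can be $d^{\Theta(k)}$. Bhattacharjee and von Luxburg [3] proved lower bounds that grow as explanations become more local, and concluded that collectives of users cannot audit explanations in high dimension. Audits in which the auditor chooses the queries are studied in [19].

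This paper shows that short *formal* explanations can be audited from passive samples in any dimension. A formal explanation makes a claim about every point it covers, including points where no applicant lives. Two such claims can contradict each other even if they share no feature and the applicants have little in common. The contributions are the following.

- **Optimal audits (Theorem 1).** For two classes, the sample complexity is governed by one parameter $\nu$, the *discretion number* of the permitted reasons. We determine it up to a constant factor in terms of $\nu$, the violation rate $\varepsilon$ and the confidence. Tolerating an error rate $\eta\le\varepsilon/100$ costs a further $O(\nu\eta/\varepsilon^2)$ samples. For $\varepsilon\le1/100$, this is optimal up to a factor $\log\nu$.
- **Independence from the dimension (Theorems 2 and 3).** Suppose that the features are unconstrained and that both decisions have reasons of at most $k$ literals. With at least $2k$ features, $\nu=\binom{2k}{k}$ in the Boolean case, and $\nu=(1+\sqrt{q-1})^{2k}$ up to a factor $O_q(k)$ in the $q$-valued case. For example, with Boolean features and four literals per reason, 2,750 records expose a 1% violation rate with probability 95%.
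- **Need for the assumptions (Section 5).** Approvals must be explained, and reasons must be almost exact. Moreover, no format with polynomially long explanations avoids an exponential dependence on $k$.

The audit reads only decisions and reasons, so it needs no demographic data. It certifies that some fair model makes nearly all the issued reasons true. It does not certify that the provider runs this model and, like FTU itself, it does not rule out proxies. This is why there is no contradiction with [3,8], which measure fidelity to the provider's actual model on the data distribution.

The closest technical result is a birthday lemma implicit in Dolev and Ron [9] and stated by Chen, Fei and Patel [6, Lemma 2.1]. If every vertex cover of a bipartite graph has weight at least $\varepsilon$, then $O(\sqrt N/\varepsilon)$ random vertices contain an edge, where $N$ is the number of vertices on one side. In our setting $N$ can be $d^{\Theta(k)}$. We replace $N$ by the size of a largest induced matching, show that this is optimal for every graph, and bound that size by set-pair inequalities. Our lower bound for tolerant audits uses the moment-matching method of Wu and Yang [18]. A similar price of tolerance is known for other testing problems [5].

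Section 2 fixes the setting. Section 3 treats arbitrary reasons, and Section 4 short ones. Section 5 examines the assumptions, and Section 6 concludes.

## 2 Preliminaries

**Features and fairness.** The unprotected features $F_1,\dots,F_d$ have finite domains. Their values form a vector $\mathbf x$ in a known set $\mathbb S$, which may encode constraints between features [7]. The features are *unconstrained* if $\mathbb S$ is the product of the domains. The protected features have a value $\mathbf y$, which ranges freely over a finite set containing two values denoted 0 and 1. The classes are 1 (approval) and 0 (refusal). Following [12], a model is *fair* if its output does not depend on $\mathbf y$. We identify fair models with functions $g:\mathbb S\to\{0,1\}$.

**Reasons and records.** A *reason* $e$ is a set of literals $F_i=v$ on unprotected features. We write $[e]$ for the set of points of $\mathbb S$ that satisfy it. Reasons $a$ and $b$ *meet* if $[a]\cap[b]\ne\emptyset$. A set $\mathcal R_c$ of permitted reasons is fixed for each class $c$.

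A *record* is a tuple $(\mathbf x,\mathbf y,c,e)$ with $e\in\mathcal R_c$ and $\mathbf x\in[e]$. Its recipient can check these two conditions. A fair model $g$ *justifies* the record if $g=c$ throughout $[e]$.

A *population* is a probability distribution $\mu$ on records, such as the uniform distribution on all the records issued in a year. It is fixed before the sample is drawn, and we assume nothing else about how it was produced. Define
$$\operatorname{err}(\mu)=\min_g\mu(g\text{ does not justify the record}),\qquad \operatorname{bias}(\mu)=\min_g\mu\big(g(\mathbf x)\ne c\big),$$
where $g$ ranges over fair models. Clearly $\operatorname{bias}(\mu)\le\operatorname{err}(\mu)$. The population is *honest* if $\operatorname{err}(\mu)=0$. A provider that runs a fair model and issues permitted sufficient reasons for its decisions is honest, whichever reasons it selects.

**Definition 1 (Audit).** *An $(\eta,\varepsilon,\delta)$-audit is a possibly randomized test on $m$ independent records from $\mu$. It must accept with probability at least $1-\delta$ if $\operatorname{err}(\mu)\le\eta$, and reject with probability at least $1-\delta$ if $\operatorname{err}(\mu)\ge\varepsilon$. The least possible $m$ is denoted $m^*(\eta,\varepsilon,\delta)$.*

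All our lower bounds hold even for tests that need only reject when $\operatorname{bias}(\mu)\ge\varepsilon$.

**Standard tools.** We use three known facts.

- **(T1)** In a bipartite graph with vertex weights $\mu$, the least weight of a vertex cover equals the largest total weight of a nonnegative edge weighting that loads each vertex $r$ by at most $\mu(r)$. This is the weighted König–Egerváry theorem.
- **(T2)** A *Poisson sample of mean $m$* contains each record $r$ a Poisson number of times, with mean $m\mu(r)$, independently for different records. For integer $m$, its size is at most $m$ with probability at least $1/2$. Hence, if $f\ge0$ cannot increase when records are added, its expectation on $m$ independent records is at most twice its expectation on the Poisson sample.
- **(T3)** Let $A_1,B_1,\dots,A_n,B_n$ be sets of size at most $k$, with $A_i\cap B_i=\emptyset$ for all $i$ and $A_i\cap B_j\ne\emptyset$ for $i<j$. Then $n\le\binom{2k}{k}$. This is the skew version [10,13] of Bollobás's theorem [4].

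**Running example.**

*Example 1.* A bank considers $2k$ Boolean merits, and adds a bonus point $\mathbf y\in\{0,1\}$ that depends on gender. It approves when $x_1+\dots+x_{2k}+\mathbf y>k$. If an applicant's set $T$ of merits has size exactly $k$, then gender decides. The bank deletes the protected literal from the true explanation, and issues
$$a_T=\{F_i=1:i\in T\}\quad\text{or}\quad b_T=\{F_i=0:i\le2k,\ i\notin T\}.$$
For $k=2$, a man is approved for $\mathsf{Degree}\wedge\mathsf{Employed}$, and a woman is refused for $\neg\mathsf{Owner}\wedge\neg\mathsf{Savings}$. Each reason is plausible, and the two applicants may differ on a thousand other features. Yet no model justifies both records, because the reasons meet.

## 3 Assessing Fairness from Explanations

### 3.1 Conflicts and Double Standards

An approval and a refusal *conflict* if their reasons meet. This defines a bipartite *conflict graph* on records.

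**Lemma 1.** *Some fair model justifies all the records in a set iff no two of them conflict. Consequently, $\operatorname{err}(\mu)$ is the least weight of a vertex cover of the conflict graph.*

*Proof.* Conflicting records require both classes at one point. If there is no conflict, let $g$ be 1 on the points covered by the reasons for approval, and 0 elsewhere. □

**Definition 2 (Discretion number).** *A double standard of size $n$ is a list of pairs $(a_i,b_i)\in\mathcal R_1\times\mathcal R_0$, $1\le i\le n$, such that $a_i$ meets $b_j$ iff $i=j$. The discretion number $\nu$ is the largest size of a double standard.*

Thus a double standard is an induced matching in the conflict graph. It describes $n$ cases that a provider can decide either way, independently, without contradicting itself.

**Theorem 1.** *Let $\nu\ge2$, $0<\varepsilon\le1/2$, $0<\delta\le1/4$ and $0\le\eta\le\varepsilon/100$. Put $L=\ln(2/\delta)$. The following hold with absolute constants.*

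1. $m^*(0,\varepsilon,\delta)=\Theta\big((\sqrt{\nu L}+L)/\varepsilon\big)$.
2. $m^*(\eta,\varepsilon,\delta)=O\big((\sqrt{\nu L}+L)/\varepsilon+\nu\eta/\varepsilon^2\big)$.
3. *If $\varepsilon\le1/100$, then* $m^*(\eta,\varepsilon,\delta)=\Omega\big((\sqrt{\nu L}+L)/\varepsilon+\nu\eta/(\varepsilon^2\log\nu)\big)$.

The upper bounds are attained by Algorithm 1. For unconstrained features, two reasons meet unless they give different values to some feature, so the algorithm runs in polynomial time.

**Algorithm 1: Auditing explained decisions**

> **Input:** the decisions and reasons of $m$ records; $\varepsilon$; $\nu$
> **Output:** Accept / Reject
> 1. Build the conflict graph on the $m$ sampled records.
> 2. Compute the size $\tau$ of a maximum matching in this graph.
> 3. Set $s=\min\{\varepsilon m,\ \varepsilon^2m^2/\nu\}$.
> 4. Return Reject if $\tau>s/25$, and Accept otherwise.

When $\eta=0$ one may reject as soon as there is a conflict. We call this the *pair audit*. It never rejects an honest population, and each rejection comes with two records that prove it.

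### 3.2 Correctness of the Audit

Suppose that $\operatorname{err}(\mu)\ge\varepsilon$. By Lemma 1 and (T1), there is a probability distribution $\pi$ on conflicting pairs of records such that
$$\varepsilon\,\pi(\text{the pair contains }r)\le\mu(r)\qquad\text{for every record }r. \tag{1}$$
The idea is to draw an imaginary sample of pairs that is too large to be a double standard. It must contain many conflicts between different pairs, and enough of these survive in the real sample.

**Lemma 2.** *If $\operatorname{err}(\mu)\ge\varepsilon$, then $\mathbb E[2^{-\tau}]\le2e^{-s/18}$.*

*Proof.* Put $t=\varepsilon m$ and $p=\min\{1,t/\nu\}$, so that $s=tp$ and $\nu p^2\le s$. Draw $N$ independent pairs from $\pi$, where $N$ is Poisson with mean $2t/p$. From each pair, independently, keep the approval with probability $p/2$, the refusal with probability $p/2$, and nothing otherwise.

The numbers of kept copies of the various records are independent Poisson variables. By (1), the mean for $r$ is at most $m\mu(r)$. We may therefore regard the kept records as part of a Poisson sample of mean $m$.

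Form a graph on the $N$ pairs, joining two of them if the approval of one conflicts with the refusal of the other. Fix a maximal matching in this graph, before deciding what to keep. The unmatched pairs are pairwise non-adjacent, so their reasons form a double standard. Hence the matching has at least $(N-\nu)/2$ edges.

Each of these edges yields a conflict between two kept records with probability at least $p^2/4$. These events are independent, and the resulting conflicts are disjoint. Since $1-p^2/8\le(1-p^2/16)^2$, the Poisson sample satisfies
$$\mathbb E[2^{-\tau}]\le\mathbb E\Big[\Big(1-\frac{p^2}{16}\Big)^{N-\nu}\Big]\le\exp\Big(\frac{\nu p^2}{15}-\frac{tp}{8}\Big)\le e^{-s/18}.$$
The lemma follows from (T2). □

*Proof of the upper bounds in Theorem 1.* Take
$$m\ge\max\{60L/\varepsilon,\ \sqrt{60\nu L}/\varepsilon,\ 100\nu\eta/\varepsilon^2\}.$$
Since $\eta\le\varepsilon/100$, we have $s\ge60L$ and $s\ge100\eta m$.

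If $\operatorname{err}(\mu)\ge\varepsilon$, then Lemma 2 and Markov's inequality give
$$\Pr[\tau\le s/25]\le2\cdot2^{s/25}e^{-s/18}\le2e^{-s/36}\le\delta.$$

If $\operatorname{err}(\mu)\le\eta$, fix a fair model attaining the minimum. Every conflict involves a record that this model does not justify. Thus $\tau$ is at most the number of such records in the sample, and $\mathbb E[2^\tau]\le(1+\eta)^m\le e^{s/100}$. It follows that $\Pr[\tau>s/25]\le e^{s/100}2^{-s/25}\le e^{-s/60}\le\delta$. □

### 3.3 Optimality of the Audit

The lower bounds use a single property of double standards. We isolate it because Section 5 applies it to other kinds of explanation.

**Definition 3 (Free family).** *A free family of size $n+1$ consists of distinct points $\mathbf x_0,\dots,\mathbf x_n$ and, for each $i$ and $c\in\{0,1\}$, a record $r_i^c$ with unprotected values $\mathbf x_i$, protected value $c$ and decision $c$. For every $\sigma\in\{0,1\}^{n+1}$, some fair model must justify all the records $r_i^{\sigma_i}$.*

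A double standard gives a free family of the same size. Indeed, choose $\mathbf x_i\in[a_i]\cap[b_i]$, attach the reasons $a_i$ and $b_i$, and apply Lemma 1. The points are distinct because $a_i$ does not meet $b_j$ for $i\ne j$.

**Lemma 3.** *Suppose that there is a free family of size $n+1\ge2$. For $\varepsilon\le1/2$ and $\delta\le1/4$, every $(0,\varepsilon,\delta)$-audit satisfies*
$$\min\{\varepsilon m,\ \varepsilon^2m^2/n\}\ \ge\ \tfrac12\log_2\tfrac1{2\delta}.$$

*Proof.* Let $\mu^*$ give mass $1-2\varepsilon$ to $r_0^0$, and mass $\varepsilon/n$ to each $r_i^c$ with $i\ge1$. Then $\operatorname{bias}(\mu^*)=\varepsilon$. For $\sigma\in\{0,1\}^n$, let $\mu_\sigma$ give mass $1-2\varepsilon$ to $r_0^0$, and mass $2\varepsilon/n$ to each $r_i^{\sigma_i}$. Each $\mu_\sigma$ is honest.

Let $Q$ be the law of the sample under $\mu^*$, and $P$ its law under $\mu_\sigma$ for a uniformly random $\sigma$. Consider a sequence in the support of $P$. Suppose that it has $X$ entries other than $r_0^0$, of which $D$ are distinct. Its probability under $P$ is
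$$2^{-D}(2\varepsilon/n)^X(1-2\varepsilon)^{m-X},$$
which is $2^{X-D}$ times its probability under $Q$. The two error probabilities of any test therefore sum to at least
$$\sum\min\{P,Q\}=\mathbb E_P[2^{D-X}]\ge2^{-\mathbb E_P[X-D]},$$
by Jensen's inequality.

Now $X-D$ is at most $X$, whose mean is $2\varepsilon m$. It is also at most the number of pairs of equal entries other than $r_0^0$, whose mean is at most $2\varepsilon^2m^2/n$. As the errors sum to at most $2\delta$, the claim follows. □

An honest provider that is allowed a few errors can imitate a forger much more closely.

**Lemma 4.** *Suppose that there is a free family of size $n+1\ge2$, and let $K=\lceil\log_2(10n)\rceil$. For $0<\eta\le\varepsilon\le1/100$, every $(\eta,\varepsilon,1/4)$-audit uses $m>n\eta/(10^5\varepsilon^2K)$ records.*

*Proof.* Suppose not. Put
$$W=20m,\qquad\lambda=2\varepsilon W/n,\qquad M=K/12,\qquad h=M/K^2,\qquad\gamma=5\lambda/h.$$
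Then $\gamma=2400\,\varepsilon mK/n\le\eta/(40\varepsilon)$. In particular, $\gamma<1$ and $\lambda<h$.

*Step 1: two variables with equal moments.* Let $C$ be the Chebyshev polynomial of degree $K$, rescaled to the interval $[h,M]$. Let $z_0<\dots<z_K$ be the points where it alternates between $1$ and $-1$, and let $l_0,\dots,l_K$ be the Lagrange basis for these points. Since $\lambda<h$, the numbers $l_j(\lambda)$ alternate in sign. Hence
$$\sum_j|l_j(\lambda)|=|C(\lambda)|\le|C(0)|=\frac12\Big[\Big(\frac{K+1}{K-1}\Big)^K+\Big(\frac{K-1}{K+1}\Big)^K\Big]\le5.$$
Put $w_j=\lambda l_j(\lambda)/z_j$. Then $\sum_j|w_j|\le\gamma$ and $\sum_j|w_j|z_j\le5\lambda$. For a polynomial $R$ of degree at most $K$, interpolating $(R(z)-R(0))/z$ gives
$$R(\lambda)=\Big(1-\sum_jw_j\Big)R(0)+\sum_jw_jR(z_j).$$
Move the terms with $w_j<0$ to the left, and divide by the total weight on either side, which is at least 1. The two sides now define random variables $U\in[\lambda,M]$ and $V\in[0,M]$. Their first $K$ moments agree, $\mathbb E[U]\le6\lambda$, and $\Pr[V>0]\le\gamma$.

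*Step 2: Poisson counts do not distinguish them.* Expand $e^{-z}z^j/j!$ in powers of $z$. The terms of degree at most $K$ have equal expectations under $U$ and $V$. So the total variation distance between Poisson variables with random means $U$ and $V$ is at most
$$\frac12\sum_{r>K}\frac{(2M)^r}{r!}\le\frac12\sum_{r>K}2^{-r}\le\frac1{20n}.$$

*Step 3: the populations.* Draw $p_1,\dots,p_n$ independently, either all distributed as $U$ or all as $V$. Give weight $W$ to $r_0^0$, and for $i\ge1$ give weight $\lambda$ to $r_i^0$ and weight $p_i$ to $r_i^1$. Let $\Lambda\ge W$ be the total weight, and let $\mu$ be the normalized distribution.

Draw independent Poisson counts with these weights as means. Shuffle the resulting records and run the audit on the first $m$. By Chebyshev's inequality, there are too few records with probability less than $0.06$; accept in that case. By Step 2, the rejection probabilities in the two cases differ by at most $0.05$.

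In case $U$, we have $\mathbb E[\Lambda-W]\le7n\lambda=14\varepsilon W$. So $\Lambda\le2W$ with probability at least $0.86$, and then $\operatorname{bias}(\mu)=n\lambda/\Lambda\ge\varepsilon$. The rejection probability is at least $1-0.25-0.06-0.14=0.55$.

In case $V$, some fair model justifies every record of positive weight except the refusals $r_i^0$ with $p_i>0$. Thus $\mathbb E[\operatorname{err}(\mu)]\le n\gamma\lambda/W=2\varepsilon\gamma\le\eta/20$, and $\operatorname{err}(\mu)\le\eta$ with probability at least $0.95$. The rejection probability is at most $0.25+0.05=0.30$. This is a contradiction. □

Every $(\eta,\varepsilon,\delta)$-audit is a $(0,\varepsilon,\delta)$-audit. Hence Lemmas 3 and 4, with $n=\nu-1$, complete the proof of Theorem 1.

## 4 Short Explanations

In this section the features are unconstrained, and $\mathcal R_0=\mathcal R_1$ consists of all reasons with at most $k\ge1$ literals.

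### 4.1 Boolean Features

For Boolean features we can identify the forgery that is hardest to detect. Asymptotically, it is that of Example 1.

**Theorem 2.** *Let the features be Boolean, and put $B=\binom{2k}{k}$.*

1. *$\nu\le B$, with equality if $d\ge2k$.*
2. *For every $d$, the pair audit is a $(0,\varepsilon,\delta)$-audit as soon as*
$$\varepsilon m\ge\sqrt{B\ln(2/\delta)}+3\ln(2/\delta).$$
3. *Fix $\varepsilon\le1/2$ and $\delta\le1/4$, and let $k\to\infty$ with $d\ge2k$. Among $(0,\varepsilon,\delta)$-audits that never reject an honest population, the least sample size is*
$$(1+o(1))\,\frac{\sqrt{B\ln(1/\delta)}}{\varepsilon}.$$

*Proof.* Call a list of pairs $(a_i,b_i)$ *skew* if $a_i$ meets $b_i$ for all $i$, and $a_i$ does not meet $b_j$ for $i<j$. Let $A_i=a_i$, and let $B_i$ consist of the negations of the literals of $b_i$. Then $a_i$ meets $b_j$ iff $A_i\cap B_j=\emptyset$. By (T3), a skew list has at most $B$ pairs.

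*Part 1.* Every double standard is skew, so $\nu\le B$. In Example 1, $a_T$ meets $b_{T'}$ iff $T\subseteq T'$, that is, iff $T=T'$. This gives a double standard of size $B$.

*Part 2.* Let $\operatorname{err}(\mu)\ge\varepsilon$ and $t=\varepsilon m$. We show that a Poisson sample of mean $m$ satisfies
$$\Pr[\text{no conflict}]\le\exp\Big(-\frac{t^2}{B+3t}\Big). \tag{2}$$
Part 2 then follows from (T2), because $t\ge\sqrt{BL}+3L$ implies $t^2\ge L(B+3t)$.

Take $\pi$ as in (1), and write $(a_i,b_i)$ for the reasons of pair $i$. For a subset $I$ of the support of $\pi$ and $i\in I$, put
$$\Delta_I(i)=\pi\{j\in I:a_i\text{ meets }b_j\}\ \ge\ \pi(i).$$
We first claim that
$$\sum_{i\in I}\frac{\pi(i)}{\Delta_I(i)}\le B. \tag{3}$$
This is the Caro–Wei argument (see [2]). Give each $i\in I$ an independent exponential clock of rate $\pi(i)$. Select $i$ if its clock rings first among those $j\in I$ for which $a_i$ meets $b_j$. The left side of (3) is the expected number of selected pairs. Listed from the latest ring to the earliest, these pairs form a skew list, which proves (3).

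By (1), the sample contains two independent Poisson processes of intensity $t\pi$, one supplying the approvals of the pairs and the other their refusals. Let the approvals arrive during the time interval $[0,1]$. Let $I(\theta)$ be the set of pairs whose refusal conflicts with no approval that has arrived by time $\theta$. Put
$$Z(\theta)=\exp\big(-t(1-\pi(I(\theta)))\big).$$
The probability that the two processes contain no conflict is $\mathbb E[Z(1)]$.

No arrival increases $Z$, and the arrival of $i\in I$ multiplies it by $e^{-t\Delta_I(i)}$. So $Z$ decreases at an expected relative rate of at least
$$\sum_{i\in I}t\pi(i)\big(1-e^{-t\Delta_I(i)}\big)\ \ge\ \sum_{i\in I}\frac{t^2\pi(i)}{t+1/\Delta_I(i)}\ \ge\ \frac{t^2\pi(I)^2}{t\pi(I)+B}.$$
The first inequality uses $1-e^{-z}\ge z/(1+z)$. The second uses Cauchy–Schwarz and (3). The last expression equals $H(t+\ln Z)$, where $H(w)=w^2/(w+B)$.

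The function $H$ is increasing and convex for $w\ge0$. Hence $z\mapsto zH(t+\ln z)$ is convex on $[e^{-t},1]$, its second derivative being $(H'+H'')/z$. By Jensen's inequality, $f(\theta)=-\ln\mathbb E[Z(\theta)]$ satisfies $f'\ge H(t-f)$. Since $f$ is nondecreasing and $f(0)=0$, we obtain $f(1)\ge H(t-f(1))$. Rearranging gives $f(1)(B+3t)\ge t^2$, which is (2).

*Part 3.* By Lemma 1, any conflict-free sample has positive probability under an honest population. An audit that never rejects an honest population must therefore accept such a sample. So the pair audit is optimal in this class.

Put $t=\beta\sqrt B$ for a constant $\beta>0$, and take a Poisson sample of mean $t/\varepsilon$. By (2), the pair audit accepts any population with $\operatorname{err}\ge\varepsilon$ with probability at most $e^{-\beta^2}+o(1)$. Now take the population $\mu^*$ of Lemma 3, built from Example 1 with $n=B-1$. It is accepted with probability
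$$\big(1-(1-e^{-t/n})^2\big)^n\ \longrightarrow\ e^{-\beta^2}.$$
The sample has size $(1+o(1))t/\varepsilon$ with probability tending to 1, and acceptance is monotone in the size. The threshold is therefore $\beta^2=\ln(1/\delta)$. □

*Example 2.* For $k=4$ we have $B=70$. With $\varepsilon=0.01$ and $\delta=0.05$, Part 2 requires $\varepsilon m\ge27.2$. Thus 2,750 records suffice, whatever the number of features.

*Remark 1.* Requiring subset-minimal explanations, as [12] does, leaves these lower bounds intact. In Example 1, the honest models can be taken to approve above $k$ merits, refuse below $k$ merits, and follow $\sigma$ at exactly $k$ merits. These models are monotone. At a point with merit set $T$ of size $k$, the issued reason $a_T$ or $b_T$ is the unique subset-minimal explanation.

### 4.2 Multi-Valued Features

**Theorem 3.** *If every domain has at most $q\ge2$ values, then $\nu\le(1+\sqrt{q-1})^{2k}$. If every domain has exactly $q$ values and $d\ge2k$, then $\nu\ge c_q(1+\sqrt{q-1})^{2k}/k$ for a constant $c_q>0$.*

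*Proof.* Put $\alpha=1/(1+\sqrt{q-1})$, so that $2\alpha+(q-2)\alpha^2=1$. Enlarging the domains cannot decrease $\nu$, so let each be $D=\{0,\dots,q-1\}$.

For the upper bound we construct disjoint events, in the manner of Tuza [16]. For each feature $F$, choose independently a random set $S_F\subseteq D$. Each singleton has probability $\alpha^2$, and each of $\emptyset$ and $D$ has probability $\alpha-\alpha^2$. These probabilities sum to 1.

Given a double standard, let $E_i$ be the event that:

- $v\in S_F$ for every literal $F=v$ of $a_i$; and
- $S_F\subseteq\{v\}$ for every literal $F=v$ of $b_i$.

A feature that occurs in only one of $a_i,b_i$ passes its condition with probability $\alpha$. A feature that occurs in both has the same value in both, and passes with probability $\alpha^2$. Hence $\Pr[E_i]\ge\alpha^{2k}$.

For $i\ne j$, the reasons $a_i$ and $b_j$ give different values $v,v'$ to some feature $F$. Since $v\in S_F\subseteq\{v'\}$ is impossible, $E_i$ and $E_j$ are disjoint. Thus $\nu\le\alpha^{-2k}$.

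For the lower bound, Theorem 2 covers $q=2$, so assume $q\ge3$. Consider the vectors $\mathbf u\in D^{2k-j}$ with $k-j$ ones, $k-j$ zeros and $j$ other entries. Let $a_{\mathbf u}$ list the entries of $\mathbf u$ different from 0, and $b_{\mathbf u}$ the entries different from 1. Both reasons have $k$ literals, and they meet.

Suppose that $a_{\mathbf u}$ meets $b_{\mathbf u'}$. Every 1 of $\mathbf u$ must be a 1 of $\mathbf u'$, so the two vectors have their ones in the same positions. Every other nonzero entry of $\mathbf u$ then occurs in both reasons, and is shared by $\mathbf u'$. Hence $\mathbf u=\mathbf u'$, and we have a double standard of size
$$N_j=\frac{(2k-j)!}{j!\,(k-j)!^2}(q-2)^j.$$
Now $N_j\alpha^{2k}$ is the probability of the counts $(k-j,k-j,j)$ in $2k-j$ independent trials with probabilities $(\alpha,\alpha,1-2\alpha)$. Take $j=\lfloor k(1-2\alpha)/(1-\alpha)\rfloor$. All three counts are within $O(1)$ of their means, so Stirling's formula gives $N_j\alpha^{2k}=\Omega_q(1/k)$. □

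*Remark 2.* The upper bound also covers literals of the form $F\in S$, such as intervals of a discretized feature. Choose a point of $[a_i]\cap[b_i]$, and replace each literal by equality with that point. The result is still a double standard.

### 4.3 Providers That Know the Sample

So far the provider has not known which records would be inspected. Suppose instead that all reasons are published and act as binding precedents, an idea familiar from legal theory [11]. The provider may now adapt to everything that the auditor has seen.

**Proposition 1.** *Let the features be Boolean. Applicants arrive one at a time, in any order, and no record may conflict with an earlier one. Call a step open if this rule allows both decisions. Then at most $2\binom{2k}{k}$ steps are open.*

*Proof.* At each open step $i$, fix an allowed reason $a_i$ for approval and an allowed reason $b_i$ for refusal, one of which is the reason issued. Both hold for the applicant, so they meet. If $i<j$ are open steps and step $i$ is an approval, then $a_i$ does not meet $b_j$. The open steps that end in approval thus form a skew list, and there are at most $\binom{2k}{k}$ of them. Refusals are symmetric. □

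At every other step, the decision is determined by the applicant's unprotected features and the earlier records. Example 1 shows that $\binom{2k}{k}$ open steps can occur when $d\ge2k$.

## 5 Theoretical Study of the Assumptions

Throughout this section the features are Boolean and unconstrained, $\eta=0$, $\delta=1/4$ and $\varepsilon\le1/2$. We first show that reasons are needed, and needed for both decisions.

**Proposition 2.**

1. *If records carry no reasons and $d\ge4$, an audit needs $\Omega(\sqrt{\log d}/\varepsilon)$ records, even when honest models are known to output a single feature.*
2. *If refusals have reasons of at most $k$ literals, where $1\le k<d$, but approvals may quote all of $\mathbf x$, an audit needs $\Omega\big(\sqrt{\binom dk}/\varepsilon\big)$ records.*

*Proof.* For Part 1, take $\lfloor\log_2d\rfloor$ points and, for each pattern $\sigma$, one feature with value $\sigma_i$ at point $i$. This is a free family, so Lemma 3 applies.

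For Part 2, let $T$ range over the sets of $k$ features. Pair the complete assignment whose ones are $T$ with the refusal reason $\{F_i=1:i\in T\}$. These pairs form a double standard. □

Next we consider probabilistic explanations [17]. Say that $g$ *$\xi$-justifies* a record if $g(\mathbf x)=c$ and $g=c$ on at least a $1-\xi$ fraction of $[e]$. Define honesty and $\operatorname{err}$ accordingly.

**Proposition 3.** *Let reasons have at most $k$ literals, and let $d\ge2k+2$. If $\xi<2^{-k-1}$, the pair audit remains correct with the sample size of Theorem 2(2). If $\xi\ge2^{-k-1}$, every audit needs $\Omega(2^{d/2-k}/\varepsilon)$ records.*

*Proof.* If $a$ meets $b$, then $[a]\cap[b]$ is at least a $2^{-k}$ fraction of each of $[a]$ and $[b]$. Any model gives one of the two classes to at most half of this intersection. So one of two conflicting reasons fails on at least a $2^{-k-1}$ fraction of its points. For $\xi<2^{-k-1}$, honest populations are therefore conflict-free. Relaxing justification can only decrease $\operatorname{err}$, so the rejection guarantee is unchanged.

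For $\xi\ge2^{-k-1}$, let $a$ set $F_1,\dots,F_k$ to 1, and let $b$ set $F_{k+1},\dots,F_{2k}$ to 1. Let the $\mathbf x_i$ be the $2^{d-2k-1}$ points of $[a]\cap[b]$ with $F_d=0$. Approvals cite $a$ and refusals cite $b$.

Given $\sigma$, set $g(\mathbf x_i)=\sigma_i$, and give the opposite class to the point obtained from $\mathbf x_i$ by flipping $F_d$. Set $g=1$ on $[a]\setminus[b]$ and $g=0$ on the remaining points. Each reason fails on exactly a $2^{-k-1}$ fraction of its points. We thus have a free family, and Lemma 3 applies. □

Finally, the exponential dependence on $k$ is not a defect of formal explanations. It already arises for models that read only $k$ features, however they are explained.

**Proposition 4.** *Consider any scheme that computes an $\ell$-bit explanation from a model $g:\{0,1\}^k\to\{0,1\}$ and an input $\mathbf x$, possibly using private randomness. Suppose that a test on $m$ records accepts every population explained in this way by a single $g$, and rejects every population with bias at least $1/8$, each with probability at least $3/4$. Then $m(k+\ell+1)=\Omega(2^{k/2})$.*

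*Proof.* Newman and Szegedy [15] proved the following. If two players with private randomness each send one message to a referee, who must decide with bounded error whether their $n$-bit inputs are equal, then $\Omega(\sqrt n)$ bits are needed.

By the Gilbert–Varshamov bound, strings of $n=\Omega(2^k)$ bits can be encoded as models that pairwise disagree on at least a quarter of the inputs. Each player sends $m$ uniformly random inputs, with the decisions and explanations of his or her model. For each position, the referee draws a uniform bit $\mathbf y$ and takes the record of player $\mathbf y$. The referee then runs the test.

If the models are equal, the population is honest. Otherwise its bias is at least $1/8$. The players therefore decide equality with $2m(k+\ell+1)$ bits. □

## 6 Conclusions and Research Directions

The fairness of a provider's explained decisions can be checked without its model and without protected data, provided that both decisions come with short sufficient reasons. The optimal sample size is the square root of the discretion number, divided by the violation rate. For unconstrained features with bounded domains, the discretion number does not grow with the number of features.

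Several questions remain. The bounds for tolerant audits differ by a factor $\log\nu$, and we do not know the leading constant for audits that may err on honest providers. The constraints found in applications can change $\nu$, and their effect deserves study. Finally, the audit inherits the blindness of FTU to proxies. It shows that the stated reasons are consistent with a fair model, and leaves open whether the features they cite are legitimate.
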